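# The Hypothesis as Cover: Limits of Covert Active Hypothesis Testing Against an Uninformed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Bloch showed that an agent who probes a Markov kernel with time budget $n$, while keeping an adversary's relative entropy below $\eta$ under every hypothesis, can reach error probability $e^{-\gamma\sqrt n}$ with $\gamma$ proportional to $\sqrt\eta$. That constraint in effect tells the adversary the hypothesis. We determine how far the exponent improves when he knows only its prior. We assume finite alphabets, an idle kernel that does not depend on the hypothesis, and the nondegeneracy conditions of Chang and Bloch. As $\eta\to0$, the best $\gamma$ over all adaptive policies has order $\eta^{1/2}$, $\eta^{1/4}$ or $(\log\frac1\eta)^{-1/2}$, and two linear feasibility problems decide which. If the agent also sees the adversary's output, and some probe leaves the prior-averaged law of that output unchanged, the relative entropy can be exactly zero. The best log-error then has order $n^{1/3}$ for fixed-length tests, while sequential tests attain precisely the orders $o(\sqrt n)$. For two equiprobable hypotheses with opposite effects on an output that the agent sees, we find the sharp constants in the logarithmic law and the cube-root law.

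## I. Introduction

In active hypothesis testing, an agent chooses experiments in order to identify a parameter [2]. In the covert version, an adversary must also be unable to tell whether any experiment took place. As in covert communication [3], [4], this normally allows about $\sqrt{n\eta}$ probes in $n$ slots, where $\eta$ bounds the adversary's relative entropy. Tahmasbi and Bloch found the resulting exponent for non-adaptive tests [5], [6]. Chang and Bloch [1] achieved a sequential exponent of the form $C^*\sqrt{2\eta}$ and proved it optimal among policies driven by the maximum likelihood (ML) estimate. In all these results the exponent is negligible when $\eta$ is negligible.

These works impose covertness separately under each hypothesis. The adversary therefore knows the parameter that the agent is trying to learn. An adversary who shares the agent's ignorance sees a mixture over the hypotheses. Lo and Bloch [7] start from such a prior-averaged relative entropy in change detection, and then replace it by an upper bound obtained from convexity. We work with the averaged quantity itself. Other kinds of ignorance are known to help covert communication, such as an unknown noise level [8] or a state sequence known to the transmitter [9]. Here the adversary knows the idle distribution exactly, and the hidden parameter may be a single bit.

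That bit can serve as cover. Suppose probing pushes the adversary's output up under one hypothesis and down under the other. An agent who overhears this output can track his posterior and choose probing rates whose effects cancel under it. This idea comes from inconspicuous insider trading, due to Kyle [10] and, for a binary asset, Back and Baruch [11]. The fact that one bit can be spent over order $\sqrt n$ small moves goes back to Mertens and Zamir [12]. Unlike the insider, our agent must first learn her secret, must do so covertly, and must succeed with high probability rather than on average.

Under the standing assumptions of Section III, we prove the following.

- For every finite kernel, the optimal exponent has order $\eta^{1/2}$, $\eta^{1/4}$ or $(\log\frac1\eta)^{-1/2}$ as $\eta\to0$. Noisy overhearing can suffice for the third law.
- With exact overhearing and a probe whose average effect is zero, perfect covertness is possible. Fixed-length tests then obey a cube-root law, whereas sequential tests come arbitrarily close to the square-root order.
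- The converses hold for all policies. For antipodal binary models with exact overhearing, their constants are attained.

To our knowledge, these laws are new for covert sensing. We do not treat the bandit problem of [1], and for general kernels we determine orders but not constants.

Sections II and III give the notation and the model, and Section IV states the results with an example. Section V collects tools. Sections VI–IX prove the four theorems, and the Appendix proves three auxiliary lemmas.

## II. Notation

Logarithms are natural, $\mathbb D$ is relative entropy, and $\bar\Phi$ is the standard Gaussian tail function. Given the distribution $q^0$ on $\mathcal Z$ introduced below, set $Q_n=(q^0)^{\otimes n}$ and $\langle f,g\rangle=\sum_zq^0(z)f(z)g(z)$, with norm $\|\cdot\|$. Let $\mathcal H$ be the space of functions on $\mathcal Z$ with mean zero under $q^0$.

The letter $c$ denotes a positive constant that may change from line to line. It and the constants in $O(\cdot)$ depend only on the model and on auxiliary parameters that have been fixed, such as $\epsilon$.

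## III. Problem Formulation

### A. General Model Description

The hypothesis $\vartheta$ is drawn from a prior $\rho$ with full support on a finite set $\Theta$, where $|\Theta|\ge2$. In slot $t$, the agent (Alice) picks $X_t\in\{0,\dots,K\}$. Action $0$ is null, and every other action is a *probe*. Given $\vartheta=\theta$ and $X_t=x$, the pair $(Y_t,Z_t)$ has law $W_\theta^x$ on a finite set $\mathcal Y\times\mathcal Z$, with marginals $\nu_\theta^x$ and $q_\theta^x$. Alice sees $Y_t$ and the adversary (Willie) sees $Z_t$. The model of [1] has $W_\theta^x=\nu_\theta^x\otimes q_\theta^x$. We say that Alice *overhears* Willie if $Z_t$ is a fixed function of $Y_t$.

We assume the following throughout.

- **(A1)** $W_\theta^0=W^0$ does not depend on $\theta$, and its marginal $q^0$ has full support.
- **(A2)** $0<\mathbb D(\nu_\theta^x\|\nu_{\theta'}^x)<\infty$ for all $x\ne0$ and $\theta\ne\theta'$.
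- **(A3)** For no $\theta$ is $q^0$ a mixture of $\{q_\theta^x\}_{x\neq0}$.

Conditions (A2) and (A3) are those of [1]. Condition (A1) is stronger than its counterpart there, which constrains only Alice's marginal.

The *signature* of action $x$ under $\theta$ is $s_\theta^x=q_\theta^x/q^0-1\in\mathcal H$.

A policy consists of a causal randomized control rule, a stopping time $\tau$ after which only action $0$ is played, and a decision $\psi$. Willie knows the policy. Let $\mathcal F_t$ be generated by Alice's actions, observations and private coins up to time $t$, and let $\mathcal G_t=\sigma(Z^t)$. We write $\mathbb P_\theta$ for probability given $\vartheta=\theta$, and set
$$\mathbb P=\sum_\theta\rho_\theta\mathbb P_\theta,\qquad P_{\rm err}=\max_\theta\mathbb P_\theta(\psi\ne\theta).$$

### B. Covertness Against an Uninformed Adversary

Let $P_{Z^n;\theta}$ be the law of $Z^n$ under $\mathbb P_\theta$, and define
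$$\Delta_n=\mathbb D\Big(\sum_\theta\rho_\theta P_{Z^n;\theta}\,\Big\|\,Q_n\Big).$$
We consider sequences of policies indexed by the time budget $n$. As in [1], we require
$$\max_\theta\mathbb P_\theta(\tau>n)\to0.\tag{1}$$

**Definition 1.** The exponent $\bar\gamma(\eta)$ is the supremum of $\liminf_n n^{-1/2}\log(1/P_{\rm err})$ over sequences that satisfy (1) and $\limsup_n\Delta_n\le\eta$. A policy is *perfectly covert* if $\Delta_n=0$. We write $P^*(n)$ for the infimum of $P_{\rm err}$ over perfectly covert policies with $\tau\le n$ almost surely.

**Remark 1.** By Pinsker's inequality, Willie's false alarm probability and prior-averaged miss probability sum to at least $1-\sqrt{\Delta_n/2}$. The constraint of [1] bounds $\max_\theta\mathbb D(P_{Z^n;\theta}\|Q_n)$, which is at least $\Delta_n$. Under that constraint, (7) and Lemma 4 below limit the exponent to $O(\sqrt\eta)$ for every kernel. Willie's ignorance is thus necessary for the improvements that follow.

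## IV. Main Results

### A. Three Laws for the Exponent

For weights $w=(w_{\theta x})_{\theta\in\Theta,x\ne0}\ge0$, put $u_\theta(w)=\sum_xw_{\theta x}s_\theta^x$ and $|w_\theta|=\sum_xw_{\theta x}$. With $\mathbb E^0$ denoting expectation under $W^0$, define the *observable subspace*
$$\mathcal O=\{\mathbb E^0[g(Y)\mid Z]:\ \mathbb E^0g(Y)=0\}\subseteq\mathcal H.$$
The model is *balanced* if some $w\geq 0$ satisfies
$$\sum_\theta\rho_\theta u_\theta(w)=0,\qquad|w_\theta|>0\ \text{ for all }\theta.\tag{2}$$
It is *observably balanced* if such a $w$ can be chosen with every $u_\theta(w)\in\mathcal O$. Rescaling the blocks of $w$ shows that neither property depends on the prior.

**Theorem 1.** *As $\eta\to0$,*
$$\bar\gamma(\eta)\asymp\begin{cases}\eta^{1/2}&\text{if the model is not balanced},\\ \eta^{1/4}&\text{if it is balanced but not observably balanced},\\ \big(\log\frac1\eta\big)^{-1/2}&\text{if it is observably balanced}.\end{cases}$$

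Independent outputs give $\mathcal O=\{0\}$, so by (A3) they fall under the first two cases. For binary $\mathcal Z$, the third case holds exactly when two hypotheses push $Z$ in opposite directions and $Y,Z$ are dependent under $W^0$. This is an open condition.

### B. Perfect Covertness

**Theorem 2.** *Suppose that Alice overhears Willie and that $\sum_\theta\rho_\theta q_\theta^1=q^0$.*

*(a) $P^*(n)\le\exp(-cn^{1/3})$ for all large $n$.*

*(b) For every $E_n=o(\sqrt n)$, there are perfectly covert policies that satisfy (1) and have $P_{\rm err}\le e^{-E_n}$ for all large $n$.*

To state the converse, call $(\theta,\theta',f)$ *admissible* if $\theta'\ne\theta$, $f\in\mathcal H$, $\|f\|=1$, and $a_x:=\langle f,s_\theta^x\rangle>0$ for every probe $x$. By (A3) and separation, such an $f$ exists for every $\theta$. Put $a_0=0$ and
$$C(\theta,\theta',f)=\max_{x\ne0}\frac{\mathbb D(\nu_\theta^x\|\nu_{\theta'}^x)}{a_x},\qquad\Xi=\inf_{(\theta,\theta',f)\text{ admissible}}C(\theta,\theta',f)\log\frac1{\rho_\theta}.$$

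**Theorem 3.** *The following hold for every model satisfying (A1)–(A3).*

*(a) $\bar\gamma(\eta)\le(\Xi+o(1))/\sqrt{2\log(1/\eta)}$ as $\eta\to0$.*

*(b) Perfectly covert policies satisfying (1) have $\log(1/P_{\rm err})=o(\sqrt n)$.*

*(c) $\limsup_nn^{-1/3}\log(1/P^*(n))\le\frac32\,\Xi^{2/3}$.*

*(d) If $Y$ and $Z$ are independent under $W^0$, then $\inf_nP^*(n)>0$.*

Both parts of Theorem 2 are therefore optimal in order.

### C. Sharp Constants

Call the model *antipodal* if $\Theta=\{\pm1\}$, the prior is uniform, and $s_\theta^x=\theta a_x\zeta$ for all probes $x$, where $\|\zeta\|=1$ and $a_x>0$. The exponent formula of [1, Theorem 1] then reads $C^*\sqrt{2\eta}$, where
$$C^*=\min_\theta\max_{x\ne0}\frac{\mathbb D(\nu_\theta^x\|\nu_{-\theta}^x)}{a_x}.$$

**Theorem 4.** *Suppose that the model is antipodal and that Alice overhears Willie.*

*(a) As $\eta\to0$,*
$$\bar\gamma(\eta)=(1+o(1))\,\frac{C^*\log2}{\sqrt{2\log(1/\eta)}}.$$
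*This is attained by policies whose exponent $\gamma$ also satisfies*
$$\limsup_n\max_\theta\mathbb D(P_{Z^n;\theta}\|Q_n)\le(1+o(1))\,\frac{\gamma^2}{2C^{*2}}.\tag{3}$$

*(b) $\displaystyle\lim_{n\to\infty}n^{-1/3}\log\frac1{P^*(n)}=\frac32\,(C^*\log2)^{2/3}$.*

The budget in (3) is the one that [1] spends for exponent $\gamma$. The exponentially better covertness against an uninformed Willie thus costs nothing, to first order, against an informed one.

**Example.** Let $K=1$ and $\mathcal Z=\Theta=\{\pm1\}$, with $\rho$ and $q^0$ uniform and $q_\theta^1(\theta)=3/4$. Alice observes either an independent copy of Willie's output or that output itself. In both cases $C^*=\log3$, and the exponent of [1] is about $1.55\sqrt\eta$.

| Alice observes | $\bar\gamma(\eta)$ as $\eta\to0$ | $\log(1/P^*(n))$ as $n\to\infty$ |
|---|---|---|
| an independent copy | order $\eta^{1/4}$ | bounded |
| Willie's output | about $0.54/\sqrt{\log(1/\eta)}$ | about $1.25\,n^{1/3}$ |

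## V. Mathematical Tools

We use three standard results. Here $M$ is a martingale with $M_0=0$, increments at most $a$ in absolute value, and predictable variation $\langle M\rangle$.

- *Concentration.* Azuma's inequality gives $\mathbb P(\max_{t\le k}M_t\ge s)\le e^{-s^2/(2ka^2)}$. If $\langle M\rangle_k\le v$, Freedman's inequality [16] bounds the same probability by $e^{-s^2/(2v+2as/3)}$.
- *Martingale central limit theorem* [17]. For a sequence of such martingales with $a\to0$ and terminal predictable variation tending to $1$ in probability, the terminal value converges in law to $\mathcal N(0,1)$.
- *Hoffman's bound* [18]. For a fixed matrix $T$, every $w\ge0$ lies within distance $O(\|Tw\|)$ of the cone $\{w'\ge0:Tw'=0\}$.

Let $\Lambda_t^{\theta,\theta'}$ be Alice's log-likelihood ratio, $\hat\theta_t$ her ML estimate, and $r_t=\mathbb P(X_{t+1}\ne0\mid\mathcal F_t)$. Set
$$B_t=\sum_{\theta'\ne\vartheta}\exp\big(-\Lambda_t^{\vartheta,\theta'}/2\big).$$

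**Lemma 1.** *There is $b>0$ such that $\mathbb E[B_{t+1}\mid\vartheta,\mathcal F_t]\le(1-br_t)B_t$. Consequently,*
$$\mathbb P_\theta\Big(\hat\theta_t\ne\theta,\ \sum_{i<t}r_i\ge R\Big)\le|\Theta|e^{-bR}.$$

*Proof.* By (A2), every probe has Bhattacharyya coefficients at most $1-b$ for some $b>0$. Null slots leave $B_t$ unchanged. Hence $B_t\exp(b\sum_{i<t}r_i)$ is a supermartingale. An ML error forces $B_t\ge1$, so Markov's inequality finishes the proof. ∎

In our sequential policies, if Alice has not stopped at time $n$, she uses the *slow continuation*. She plays action $1$ with probability $\beta$ in each of $\lceil n/\beta\rceil$ further slots and then outputs the ML estimate. By Lemma 1, this adds at most $|\Theta|e^{-bn}$ to the error probability. By the chain rule, it adds $O(n\beta)$ to Willie's relative entropy over the whole time axis, which is as small as desired.

When Alice overhears, $\mathcal G_t\subseteq\mathcal F_t$, so she can compute any conditional expectation given $\mathcal G_t$. The output $Z_{t+1}$ has conditional law $q^0$ given $\mathcal G_t$ exactly when
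$$\mathbb E\big[s_\vartheta^{X_{t+1}}\mid\mathcal G_t\big]=0.\tag{4}$$
In that case Bayes' rule updates Willie's posterior $p_t(\theta)=\mathbb P(\vartheta=\theta\mid\mathcal G_t)$ by
$$p_{t+1}(\theta)=p_t(\theta)+\mathbb E\big[\mathbf 1\{\vartheta=\theta\}s_\theta^{X_{t+1}}\mid\mathcal G_t\big](Z_{t+1}).\tag{5}$$
The next lemma, proved in Appendix A, says that Willie's beliefs move slowly when probes are rare.

**Lemma 2.** *Suppose that Alice overhears, and that (4) and $r_t\le\alpha$ hold for $t_0\le t<t_0+k$. Let $H_t$ be measurable with respect to $(\vartheta,\mathcal F_t)$, with $H_{t+1}=H_t$ whenever $X_{t+1}=0$. Put $h_t=\mathbb E[H_t\mid\mathcal G_t]$ and fix a constant $\kappa$.*

*(a) If $|H_t|\le\kappa$ throughout, then $|h_{t+1}-h_t|=O(\alpha)$.*

*(b) Suppose that $0\le H_{t+1}\le\kappa H_t$ and $\mathbb E[H_{t+1}\mid\vartheta,\mathcal F_t]\le(1-d_t)H_t$, where $d_t\ge0$ is $\mathcal G_t$-measurable. For $s>0$, except with probability $\exp(-cs^2/(k\alpha^2))$,*
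$$h_t\le h_{t_0}\exp\Big(s-\sum_{t_0\le i<t}d_i\Big)\qquad\text{for all }t_0\le t\le t_0+k.$$

## VI. Proof of Theorem 1

### A. Construction and Analysis of Covert Policies

An *informed scheme* is a control rule for $n'=n-\lceil n^{3/4}\rceil$ slots that is told $\vartheta$. It has *drift* $\gamma$ if its probing probabilities are $O(n^{-1/2})$ and, in every slot and for all $\theta\ne\theta'$,
$$\sum_x\mathbb P_\theta(X_{t+1}=x\mid\mathcal F_t)\,\mathbb D(\nu_\theta^x\|\nu_{\theta'}^x)\ge\gamma/\sqrt n.$$
The following guess-and-verify reduction, in the style of [13], is proved in Appendix B.

**Lemma 3.** *Given informed schemes with drift $\gamma$ and any $0<\gamma'<\gamma$, there are policies that satisfy (1) and have exponent at least $\gamma'$. Their relative entropies, both averaged and under each hypothesis, exceed those of the schemes by at most $o(1)$.*

Let $m\in(0,1)$. Each scheme below has drift at least $cm$.

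*1) Any model.* Play action $1$ independently with probability $m/\sqrt n$. The relative entropy is $O(m^2)$, so $\bar\gamma(\eta)\ge c\eta^{1/2}$.

*2) Balanced models.* Take $w$ as in (2) and write $u_\theta=u_\theta(w)$. Under $\theta$, play each probe $x$ with probability $mw_{\theta x}/\sqrt n$, independently across slots. The usual second-moment computation for mixtures [15] gives, for Willie's chi-square divergence,
$$1+\chi^2=\sum_{\theta,\theta'}\rho_\theta\rho_{\theta'}\Big(1+\frac{m^2\langle u_\theta,u_{\theta'}\rangle}n\Big)^{n'}\longrightarrow\sum_{\theta,\theta'}\rho_\theta\rho_{\theta'}e^{m^2\langle u_\theta,u_{\theta'}\rangle}=1+O(m^4).$$
The term of order $m^2$ vanishes by (2). Since $\mathbb D\le\chi^2$, we get $\bar\gamma(\eta)\ge c\eta^{1/4}$.

*3) Observably balanced models.* Alice may not know $Z_t$. She therefore creates a variable $V_t$ of which $Z_t$ is a degraded version, and hides from an adversary who sees $V_t$.

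Take $w$ as in (2) with every $u_\theta\in\mathcal O$. A linear right inverse of $g\mapsto\mathbb E^0[g(Y)\mid Z]$ gives centered functions $g_\theta$ with
$$\mathbb E^0[g_\theta(Y)\mid Z]=u_\theta,\qquad\sum_\theta\rho_\theta g_\theta=0.$$
Under $\theta$, a slot of small *intensity* $\alpha$ runs as follows.

- With probability $\alpha w_{\theta x}$, Alice plays probe $x$ and sets $V=*$.
- Otherwise she plays $0$ and observes $y$. She sets $V=y$ with probability $(\frac12+\alpha g_\theta(y))/(1-\alpha|w_\theta|)$, and $V=*$ otherwise.

The law of $Z$ is $q^0(1+\alpha u_\theta)$, and $\sum_yg_\theta(y)W^0(y,z)=q^0(z)u_\theta(z)$. Therefore
$$\mathbb P_\theta(V=y,Z=z)=\big(\tfrac12+\alpha g_\theta(y)\big)W^0(y,z),\qquad\mathbb P_\theta(V=*,Z=z)=\tfrac12q^0(z).\tag{6}$$
The channel from $V$ to $Z$ thus depends on neither $\theta$ nor $\alpha$. The law of $V$ is $\tilde q\,(1+\alpha\tilde g_\theta)$, where $\tilde q$ is its law at $\alpha=0$, $\tilde g_\theta(y)=2g_\theta(y)$, and $\tilde g_\theta(*)=0$.

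Let $\tilde p_t$ be the posterior of $\vartheta$ given $V^t$. Let $\sigma$ be the first time at which $\tilde p_t(\theta)<\rho_\theta/2$ for some $\theta$. In slot $t+1$, use intensity
$$\frac m{\sqrt n}\,\frac{\rho_\theta}{\tilde p_t(\theta)}\quad\text{if }t<\sigma,\qquad\frac m{\sqrt n}\quad\text{if }t\ge\sigma.$$
The intensity always lies between $m\rho_\theta/\sqrt n$ and $2m/\sqrt n$.

For $t<\sigma$, the identity $\sum_\theta\rho_\theta\tilde g_\theta=0$ shows that $V_{t+1}$ has law exactly $\tilde q$ given $V^t$, and
$$\tilde p_{t+1}(\theta)=\tilde p_t(\theta)+m\rho_\theta\tilde g_\theta(V_{t+1})/\sqrt n.$$
Azuma's inequality gives $\mathbb P(\sigma<n')\le|\Theta|e^{-c/m^2}$. Each slot after $\sigma$ contributes $O(m^2/n)$ to the relative entropy. Hence
$$\mathbb D(P_{V^{n'}}\|\tilde q^{\otimes n'})=O(m^2e^{-c/m^2}).$$
The intensities depend only on $(\vartheta,V^t)$. By (6), $Z^{n'}$ is therefore obtained from $V^{n'}$ through a fixed memoryless channel that maps $\tilde q$ to $q^0$. Data processing gives the same bound for Willie, so $\bar\gamma(\eta)\ge c(\log\frac1\eta)^{-1/2}$.

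### B. Converse

Let $N_x$ count the uses of $x$ in the first $n$ slots, and let $N=\sum_{x\ne0}N_x$. Suppose a law $P$ on $\mathcal Z^n$ has time-averaged marginal $q^0(1+u/\sqrt n)$. The single-letter bound of [4] and Pinsker's inequality give
$$\mathbb D(P\|Q_n)\ge n\,\mathbb D\big(q^0(1+u/\sqrt n)\,\|\,q^0\big)\ge c\|u\|^2.\tag{7}$$
The next lemma is proved in Appendix C.

**Lemma 4.** *Suppose that, along a subsequence of $n$, condition (1) holds, $\Delta_n$ is bounded, and $P_{\rm err}\le e^{-\gamma\sqrt n}$ with $\gamma>0$. Then $\mathbb E_\theta N=O(\sqrt n)$ for every $\theta$. For every admissible triple and every $m<\gamma/C(\theta,\theta',f)$,*
$$\mathbb P_\theta\Big(\sum_{t\le n}a_{X_t}\ge m\sqrt n\Big)\to1.$$

Fix $0<\gamma<\bar\gamma(\eta)$ and policies that attain it. By Lemma 4, along a subsequence, $\mathbb E_\theta N_x/\sqrt n$ converges to some $w_{\theta x}$, and
$$|w_\theta|\ge c\gamma\quad\text{for all }\theta.\tag{8}$$
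Applying (7) to the averaged law gives
$$\Big\|\sum_\theta\rho_\theta u_\theta(w)\Big\|=O(\eta^{1/2}).\tag{9}$$
By Hoffman's bound, $w$ is within $O(\eta^{1/2})$ of some $w'\ge0$ with $\sum_\theta\rho_\theta u_\theta(w')=0$. If the model is not balanced, some block $w'_\theta$ is zero. Then (8) yields $\gamma=O(\eta^{1/2})$.

For the second case, take a unit vector $h\in\mathcal H$ orthogonal to $\mathcal O$, so that $\mathbb E^0[h(Z)\mid Y]=0$. Put $S=n^{-1/2}\sum_{t\le n}h(Z_t)$.

Given $(\vartheta,X^n,Y^n)$, the $Z_t$ are independent. A null slot contributes $\mathbb E^0[h^2\mid Y_t]/n$ to the conditional variance of $S$. The expected conditional variance is therefore at least $1-\mathbb EN/n$. Applying Jensen's inequality to the conditional mean, we obtain
$$\liminf_n\mathbb ES^2\ge1+\sum_\theta\rho_\theta\langle h,u_\theta(w)\rangle^2.$$

Under $Q_n$, the variable $S$ has variance $1$ and is sub-Gaussian uniformly in $n$. Hence $\log\mathbb E_{Q_n}e^{\lambda S^2}\le\lambda+O(\lambda^2)$ for small $\lambda>0$. The variational inequality $\lambda\mathbb ES^2\le\Delta_n+\log\mathbb E_{Q_n}e^{\lambda S^2}$, with $\lambda=\sqrt\eta$, gives $\limsup_n\mathbb ES^2\le1+O(\sqrt\eta)$.

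Letting $h$ range over an orthonormal basis of $\mathcal O^\perp$, we find that every $u_\theta(w)$ is within $O(\eta^{1/4})$ of $\mathcal O$. Together with (9), Hoffman's bound places $w$ within $O(\eta^{1/4})$ of some $w'\ge0$ that has $\sum_\theta\rho_\theta u_\theta(w')=0$ and every $u_\theta(w')\in\mathcal O$. If the model is not observably balanced, $w'$ has a zero block, and (8) yields $\gamma=O(\eta^{1/4})$.

The upper bound in the third case is Theorem 3(a), proved in Section VIII. ∎

## VII. Proof of Theorem 2

The learning phase of Lemma 3 leaks a little. We now remove this leak entirely.

**Lemma 5.** *Under the assumptions of Theorem 2, for each $\epsilon>0$ there is $c>0$ with the following property. For all $k\ge1$ and $0<\alpha\le c$, there are a control rule for $2k$ slots with $Z^{2k}\sim Q_{2k}$ under $\mathbb P$, and an event $\mathcal E\in\mathcal G_{2k}$, such that*
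$$\mathbb P(\mathcal E^{\mathsf c})\le c^{-1}\big(e^{-ck}+e^{-c/(k\alpha^2)}\big)$$
*and, on $\mathcal E$,*
$$\mathbb E[B_{2k}\mid\mathcal G_{2k}]\le c^{-1}e^{-ck\alpha},\qquad\big\|\mathbb E[s_\vartheta^1\mid\mathcal G_{2k}]\big\|\le\epsilon.$$

### A. Construction of Policy

Only actions $0$ and $1$ are used. Write $s_\theta=s_\theta^1$, let $\mathcal S$ be the span of these vectors, and define
$$\hat s_t=\mathbb E[s_\vartheta\mid\mathcal F_t],\qquad\mu_t=\mathbb E[\hat s_t\mid\mathcal G_t],\qquad\Gamma_t=\mathbb E[\hat s_t\otimes\hat s_t\mid\mathcal G_t].$$
We view $\Gamma_t$ as an operator on $\mathcal S$.

Let $\hat s$ be Alice's posterior mean of $s_\vartheta$ after a single probe with output $(Y,Z)$. Since she knows $Z$, every nonzero $f\in\mathcal S$ satisfies
$$\mathbb E[f(Z)\langle f,\hat s\rangle]=\mathbb E[f(Z)\langle f,s_\vartheta\rangle]=\sum_\theta\rho_\theta\langle f,s_\theta\rangle^2>0.$$
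Thus $\langle f,\hat s\rangle$ is not almost surely zero, and $\mathbb E[\hat s\otimes\hat s]\succeq3\lambda I$ for some $\lambda>0$. We may assume that $\epsilon\le\lambda/(2\max_\theta\|s_\theta\|)$.

*First stage.* Alice probes once, in a uniformly random slot among the first $k$.

*Second stage.* For $k\le t<2k$, as long as
$$\Gamma_t\succeq\lambda I\quad\text{and}\quad\|\mu_t\|\le\epsilon,\tag{10}$$
she probes in slot $t+1$ with probability
$$r_t=\alpha\big(1-\langle\hat s_t,\Gamma_t^{-1}\mu_t\rangle\big)\in[\alpha/2,\,3\alpha/2].$$
Once (10) fails, she remains silent.

### B. Analysis of the Policy

*1) Covertness.* Given the time of the first probe, $Z^k$ has law $Q_k$, because $\sum_\theta\rho_\theta s_\theta=0$. In the second stage, silence is decided by Willie's observations. Before Alice falls silent,
$$\mathbb E[r_ts_\vartheta\mid\mathcal G_t]=\mathbb E[r_t\hat s_t\mid\mathcal G_t]=\alpha(\mu_t-\Gamma_t\Gamma_t^{-1}\mu_t)=0.$$
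So (4) holds in every slot.

*2) Persistence of (10).* The time of the first probe is independent of $Z^k$. Hence $\mu_k$ and $\Gamma_k$ are averages over $t\le k$ of the bounded i.i.d. quantities $\mathbb E[\hat s\mid Z=Z_t]$ and $\mathbb E[\hat s\otimes\hat s\mid Z=Z_t]$. Their means are $0$ and $\mathbb E[\hat s\otimes\hat s]$. Except with probability $O(e^{-ck})$, we therefore have $\|\mu_k\|\le\epsilon/2$ and $\Gamma_k\succeq2\lambda I$.

In the second stage, $\mu_t$ is a martingale. Because $\hat s_t$ is also a martingale, $\mathbb E[\Gamma_{t+1}\mid\mathcal G_t]\succeq\Gamma_t$. Thus $\Gamma_t-\Gamma_k$ is a matrix martingale plus a positive semidefinite term. By Lemma 2(a), both $\mu_t$ and this matrix martingale have increments $O(\alpha)$. Azuma's inequality, applied entrywise, shows that (10) holds for all $k\le t\le2k$, except with further probability $O(e^{-c/(k\alpha^2)})$.

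*3) Estimation error.* Apply Lemma 2(b) with $H_t=B_t$ and $s=1$. By Lemma 1, we may take $d_t=b\alpha/2$ until (10) fails, and $d_t=0$ afterwards. Since $B_k$ is bounded, this proves Lemma 5.

*4) Achievable exponents.* Take $k=\lfloor n/2\rfloor$. For part (a), set $\alpha=n^{-2/3}$ and output the ML estimate. The average error is $O(e^{-cn^{1/3}})$, and $P_{\rm err}$ is at most $1/\min_\theta\rho_\theta$ times the average.

For part (b), we may assume $E_n\to\infty$. Take $\alpha=2E_n/(ck)$, with $c$ from Lemma 5. Then $k\alpha^2\to0$, so $\mathbb P(\mathcal E)\to1$. By Markov's inequality, $B_{2k}\le e^{-E_n}$ with probability tending to one.

Alice stops at time $n$ if some hypothesis has log-likelihood ratio at least $2E_n$ against every other, and outputs it. Otherwise she uses the slow continuation. Then (1) holds, and $P_{\rm err}\le|\Theta|(e^{-2E_n}+e^{-bn})$. ∎

## VIII. Proof of Theorem 3

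Fix an admissible triple. Write $C=C(\theta,\theta',f)$ and $L=\log(1/\rho_\theta)$. It suffices to prove the bounds with $CL$ in place of $\Xi$.

### A. Sequential Tests

Consider policies as in Lemma 4 with $\limsup_n\Delta_n\le\eta$, and let $0<m<\gamma/C$. Put $S=n^{-1/2}\sum_{t\le n}f(Z_t)$.

Under $\mathbb P_\theta$, the quantity $S-n^{-1/2}\sum_ta_{X_t}$ is the terminal value of a martingale. Its increments are $O(n^{-1/2})$ and its predictable variation is $1+O(N/n)$. By Lemma 4 and the central limit theorem, for every $z$,
$$\liminf_n\mathbb P(S>z)\ge\rho_\theta\bar\Phi(z-m),\qquad Q_n(S>z)\to\bar\Phi(z).$$
The squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$ is at most $\mathbb D(P\|Q)$. Also, $\bar\Phi(z-m)\ge e^{mz-m^2/2}\bar\Phi(z)$. It follows that
$$mz-\frac{m^2}2\le L+2\log\Big(1+\sqrt{\eta/\bar\Phi(z)}\Big).\tag{11}$$

For (a), choose $z$ with $\bar\Phi(z)=\eta\log(1/\eta)$, so that $z\sim\sqrt{2\log(1/\eta)}$. Inequality (11) holds for all $0<m<\min(1,\gamma/C)$. It therefore gives $\gamma/C\le(L+o(1))/z$.

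For (b), suppose that $P_{\rm err}\le e^{-\gamma\sqrt n}$ along a subsequence, with $\gamma>0$. Then (11) holds with $\eta=0$ for every $z$, which is impossible.

### B. Fixed-Length Tests

The idea is that, when Willie's noise happens to drift along $f$, perfect covertness leaves Alice few probes under $\theta$. For small $v>0$, define
$$\lambda_x=\log\sum_zq_\theta^x(z)e^{vf(z)},\qquad\widetilde W^x(y,z)=W_\theta^x(y,z)\,e^{vf(z)-\lambda_x}.$$
Then $\lambda_0=v^2/2+O(v^3)$, and $\lambda_x=va_x+O(v^2)$ for every probe $x$.

Run a perfectly covert policy with $\tau\le n$ on the kernel $\widetilde W$, and call the resulting law on the first $n$ slots $\widetilde{\mathbb P}$. Then
$$\log\frac{d\widetilde{\mathbb P}}{d\mathbb P_\theta}=\sum_{t\le n}\big(vf(Z_t)-\lambda_{X_t}\big).\tag{12}$$
Perfect covertness implies $\rho_\theta P_{Z^n;\theta}\le Q_n$. Therefore
$$\widetilde{\mathbb E}\exp\Big(\sum_t(\lambda_{X_t}-\lambda_0)\Big)=e^{-n\lambda_0}\,\mathbb E_\theta e^{v\sum_tf(Z_t)}\le\frac1{\rho_\theta}.$$
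By Jensen's inequality,
$$\sum_{x\ne0}a_x\widetilde{\mathbb E}N_x\le(1+O(v))\,\frac Lv.\tag{13}$$

Let $\tilde\nu^x$ be Alice's marginal of $\widetilde W^x$. Data processing gives $\mathbb D(\tilde\nu^0\|\nu^0)\le v^2/2+O(v^3)$. For probes, $\mathbb D(\tilde\nu^x\|\nu_{\theta'}^x)\le Ca_x+O(v)$. The chain rule on Alice's data, combined with (13), gives
$$\mathbb D\big(\widetilde{\mathbb P}|_{\mathcal F_n}\,\big\|\,\mathbb P_{\theta'}|_{\mathcal F_n}\big)\le(1+O(v))\Big(\frac{nv^2}2+\frac{CL}v\Big).\tag{14}$$

For (c), take $v=(CL/n)^{1/3}$. The right side of (14) is then $(\frac32+o(1))(CL)^{2/3}n^{1/3}$. Every subsequence has a further subsequence along which $\widetilde{\mathbb P}(\psi=\theta)$ converges. There are two cases.

- *The limit is $1$.* By data processing, the left side of (14) is at least $\widetilde{\mathbb P}(\psi=\theta)\log(1/P_{\rm err})-\log2$. This gives the claimed bound.
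- *The limit is below $1$.* Under $\widetilde{\mathbb P}$, the sum (12) has compensator $nv^2/2+O(nv^3+Nv^2)$, and its martingale part has variance $O(nv^2)$. By (13), the sum equals $nv^2/2+o(n^{1/3})$ in probability. A change of measure gives $\mathbb P_\theta(\psi\ne\theta)\ge\exp(-nv^2/2-o(n^{1/3}))$, which is stronger than the claimed bound.

For (d), fix $v$ to be a small constant. By (13), $\widetilde{\mathbb E}N=O(1)$. Independence under $W^0$ gives $\tilde\nu^0=\nu^0$. On $\mathcal F_n$, the law $\widetilde{\mathbb P}$ therefore has bounded relative entropy with respect to both $\mathbb P_\theta$ and $\mathbb P_{\theta'}$. One of the events $\{\psi=\theta\}$ and $\{\psi\ne\theta\}$ has $\widetilde{\mathbb P}$-probability at least $1/2$. Data processing then gives $\log(1/P_{\rm err})=O(1)$. ∎

## IX. Proof of Theorem 4

The triples $(\theta,-\theta,\theta\zeta)$ show that $\Xi\le C^*\log2$. Theorem 3 thus supplies both upper bounds, and it remains to construct policies.

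Let $x_\theta$ maximize $\mathbb D(\nu_\theta^x\|\nu_{-\theta}^x)/a_x$. Write $p_t=p_t(+1)$, $\bar p_t=\max(p_t,1-p_t)$ and $\zeta_t=\zeta(Z_t)$. Fix a small $\epsilon>0$ and define the smoothed min-entropy
$$\ell(p)=-\epsilon\log\big(p^{1/\epsilon}+(1-p)^{1/\epsilon}\big).$$
This function is smooth and positive on $(0,1)$, and
$$\ell(\tfrac12)=(1-\epsilon)\log2,\qquad\ell(p)\le-\log\max(p,1-p),\qquad|\ell'(p)|\le\frac1{\max(p,1-p)}.\tag{15}$$
In particular, $\ell(p)\le2\epsilon$ outside $[\epsilon,1-\epsilon]$.

### A. The Sequential Policy

We give an informed scheme and apply Lemma 3. Let $u=m/\sqrt n$, and let $\sigma$ be the exit time of $p_t$ from $[\epsilon,1-\epsilon]$. Under $\theta$, Alice plays $x_\theta$ with probability $uR_t/a_{x_\theta}$, where $R_t=\bar p_t/p_t(\theta)$ for $t<\sigma$ and $R_t=1$ afterwards. Since $R_t\ge1$, the drift is at least $C^*m$.

Before $\sigma$, equation (4) holds, and (5) gives $p_{t+1}=p_t+u\bar p_t\zeta_{t+1}$. By (15),
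$$\ell(p_{t+1})-\ell(p_t)=u\xi_t\zeta_{t+1}+O(u^2),$$
where $\xi_t=\bar p_t\ell'(p_t)\in[-1,1]$. Exit requires the martingale $\sum_tu\xi_t\zeta_{t+1}$ to fall by at least $\log2-3\epsilon-O(m^2)$. Its predictable variation is at most $m^2$, and its increments are $O(n^{-1/2})$. For small $m$, Freedman's inequality gives
$$\limsup_n\mathbb P(\sigma<n')\le\exp\Big(-\frac{(\log2-4\epsilon)^2}{2m^2}\Big).$$
Each slot after $\sigma$ contributes at most $u^2$ to the averaged relative entropy. The choice $m=(\log2-4\epsilon)/\sqrt{2\log(1/\eta)}$ therefore meets the budget $\eta$ when $\eta$ is small. Lemma 3 yields the exponent $\gamma=(1-\epsilon)C^*m$.

Under $\theta$, the conditional law of $Z_{t+1}$ given $Z^t$ is $q^0(1+\theta uR_t\zeta)$. We have
$$1\le R_t\le1+\frac2\epsilon\Big|p_{t\wedge\sigma}-\frac12\Big|,\qquad\mathbb E_\theta\Big(p_{t\wedge\sigma}-\frac12\Big)^2\le2m^2.$$
By the chain rule, the limiting relative entropy under $\theta$ is at most $\frac{m^2}2(1+O(m))$. Letting $\epsilon\to0$ sufficiently slowly with $\eta$ proves part (a), including (3).

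### B. Construction of the Fixed-Length Policy

Put $C'=C^*-\epsilon$, $n_1=2\lfloor\epsilon n/2\rfloor$ and $n_2=\lfloor(1-\epsilon)n\rfloor$. To *abort* means to remain silent and guess. Every abort will be triggered by Willie's observations alone, so it preserves (4).

*1) Guess.* Run Lemma 5 with $k=n_1/2$, $\alpha=n^{-3/4}$ and tolerance $2a_1\epsilon$. Abort if its event $\mathcal E$ fails. Let $J=\hat\theta_{n_1}$ and $e_t=\mathbb P(J\ne\vartheta\mid\mathcal G_t)$. On $\mathcal E$, for large $n$,
$$e_{n_1}\le e^{-cn^{1/4}},\qquad|p_{n_1}-\tfrac12|\le\epsilon.$$

*2) Verify.* Abort if $e_t>n^{-2}$. Let $\sigma$ be the first $t\ge n_1$ at which Alice aborts, $p_t\notin[\epsilon,1-\epsilon]$, or $t=n_2$. For $n_1\le t<\sigma$, set
$$v_t=\Big(\frac{C'\ell(p_t)}{n-t}\Big)^{1/3},\qquad u_t=\frac{v_t^2}{C'},$$
and play $x_J$ with probability
$$\frac{u_t\bar p_t}{a_{x_J}\,(p_t(J)-e_t)}.$$
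Since $\mathbb E[\vartheta\mathbf 1\{J=j\}\mid\mathcal G_t]=j\,(p_t(j)-e_t)$, equation (4) holds. From $\sigma$ to $n_2$, Alice is silent and we set $u_t=0$.

Let $U_t=\sum_{n_1\le i<t}u_i$. Let $\Lambda_t$ be the log-likelihood ratio of $J$ against $-J$ accumulated since $n_1$. The guess is *confirmed*, an event denoted by $\mathcal C$, if
$$\Lambda_{n_2}\ge C'U_{n_2}-\epsilon n^{1/3}.$$

*3) Repair.* A rarely used extra stage, as in [14], handles unconfirmed guesses. Let $g_t=\mathbb P(\mathcal C^{\mathsf c}\cup\{J\ne\vartheta\}\mid\mathcal G_t)$, and abort if $g_t>n^{-2}$.

On $\mathcal C^{\mathsf c}$, Alice plays action $1$ with probability $Fn^{-2/3}$, where $F$ is a large constant. This contributes $\delta_t\zeta$ to the left side of (4), where
$$\delta_t=Fn^{-2/3}a_1\,\mathbb E[\vartheta\mathbf 1_{\mathcal C^{\mathsf c}}\mid\mathcal G_t].$$
On $\mathcal C$, she cancels this term. If $J=-\operatorname{sign}\delta_t$, she plays action $1$ with probability $|\delta_t|/(a_1\beta_t(J))$, where
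$$\beta_t(j)=j\,\mathbb E[\vartheta\mathbf 1_{\mathcal C}\mathbf 1\{J=j\}\mid\mathcal G_t]\ge p_t(j)-2g_t.$$
Otherwise she is silent. Then (4) holds.

These probabilities are well defined for large $n$. Indeed, $\min_jp_{n_2}(j)\ge\epsilon-o(1)$. As long as $\beta_t\ge\epsilon/2$, we have $\mathbb E[r_t\mid\mathcal G_t]=O(n^{-2})$, so by (5) the posterior moves by $O(n^{-2})$ per slot. By induction, $\beta_t\ge\epsilon/2$ throughout.

At time $n$, Alice outputs $J$ on $\mathcal C$ and the ML estimate otherwise. The policy is perfectly covert.

### C. Analysis of the Fixed-Length Policy

Call an event *negligible* if its probability is $o(e^{-Rn^{1/3}})$ for every constant $R$.

*1) Aborts are negligible.* Lemma 5 gives $\mathbb P(\mathcal E^{\mathsf c})=O(e^{-c\sqrt n})$. After $n_1$, all probing probabilities are $O(n^{-2/3})$. The exceptional event of Lemma 2(b) with $s=\log n$ is therefore negligible. We apply that lemma three times, and the following bounds hold outside these events.

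First, take $H_t=\mathbf 1\{J\ne\vartheta\}$ and $d_t=0$. This gives $e_t\le ne^{-cn^{1/4}}$ throughout the verification stage.

Second, choose $\lambda>0$ so small that, for both $j$,
$$\sum_y\nu_j^{x_j}(y)^{1-\lambda}\,\nu_{-j}^{x_j}(y)^\lambda\le1-\lambda C'a_{x_j}.$$
This is possible because the derivative of the left side at $\lambda=0$ is at most $-C^*a_{x_j}$. The probing probability is at least $u_t/a_{x_J}$, so we may take $H_t=\mathbf 1\{J=\vartheta\}e^{-\lambda\Lambda_t}$ and $d_t=\lambda C'u_t$. Since $U_{n_2}$ is $\mathcal G_{n_2}$-measurable, the conditional Markov inequality gives
$$\mathbb P(\mathcal C^{\mathsf c},\,J=\vartheta\mid\mathcal G_{n_2})\le ne^{-\lambda\epsilon n^{1/3}}.$$
Hence $g_{n_2}\le e^{-cn^{1/4}}$.

Third, take $H_t$ to be the indicator that defines $g_t$. This gives $g_t\le ng_{n_2}<n^{-2}$ throughout the repair stage. Thus Alice aborts only on a negligible event.

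*2) Unconfirmed errors.* Without an abort, Lemma 1 bounds their probability by $2\exp(-bF\epsilon n^{1/3})$.

*3) Confirmed errors.* The guess $J$ was ML at time $n_1$, so $\mathbb P(J\ne\vartheta\mid\mathcal F_{n_2})\le e^{-\Lambda_{n_2}}$. Let $\mathcal A$ be the event that no abort occurs up to time $\sigma$. Since $U_{n_2}=U_\sigma$,
$$\mathbb P(\mathcal A,\,\mathcal C,\,J\ne\vartheta)\le e^{\epsilon n^{1/3}}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{-C'U_\sigma}\big].\tag{16}$$
To bound this expectation, introduce the potential
$$\Psi_t=\tfrac32\big(C'\ell(p_t)\big)^{2/3}(n-t)^{1/3}.$$
Its partial derivatives in $\ell$ and $t$ are $C'/v_t$ and $-v_t^2/2$.

For $t<\sigma$, we have $v_t\asymp n^{-1/3}$ and $u_t\asymp n^{-2/3}$, and (5) gives
$$p_{t+1}=p_t+u_t\bar p_t\zeta_{t+1}\,(1+O(e_t)).$$
Taylor's formula and the identity $C'u_t=v_t^2$ yield
$$C'u_t+\Psi_{t+1}-\Psi_t=\frac{v_t^2}2+v_t\xi_t\zeta_{t+1}+O(1/n),$$
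where again $\xi_t=\bar p_t\ell'(p_t)\in[-1,1]$. Given $\mathcal G_t$, the variable $\zeta_{t+1}$ is bounded, centered and of unit variance. Therefore
$$\mathbb E\big[e^{-(C'u_t+\Psi_{t+1}-\Psi_t)}\mid\mathcal G_t\big]\le\exp\Big(-\frac{v_t^2}2+\frac{v_t^2\xi_t^2}2+O(1/n)\Big)\le e^{O(1/n)}.$$
Optional stopping gives, on $\mathcal E$,
$$\mathbb E\big[e^{-C'U_\sigma-\Psi_\sigma}\mid\mathcal G_{n_1}\big]\le O(1)\,e^{-\Psi_{n_1}}.\tag{17}$$

On $\mathcal E$, (15) gives
$$\Psi_{n_1}\ge\tfrac32\big(C'(\log2-3\epsilon)\big)^{2/3}\big((1-\epsilon)n\big)^{1/3}.$$
On $\mathcal A$, either $\ell(p_\sigma)\le2\epsilon$ or $n-\sigma\le\epsilon n+1$. In both cases $\Psi_\sigma\le3(C^*)^{2/3}(\epsilon n)^{1/3}$ for large $n$.

By (16) and (17), the exponent of confirmed errors on the scale $n^{1/3}$ is at least
$$\tfrac32\big(C'(\log2-3\epsilon)\big)^{2/3}(1-\epsilon)^{1/3}-3(C^*)^{2/3}\epsilon^{1/3}-\epsilon.$$

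*4) Achievable exponent.* Choose $F$ so that $bF\epsilon$ exceeds this number. The maximal error probability is at most twice the average one. Letting $\epsilon\to0$ proves part (b). ∎

## References

[1] M.-C. Chang and M. R. Bloch, "Covert online decision making: From sequential hypothesis testing to stochastic bandits," arXiv:2311.12176, 2023.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[3] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[5] M. Tahmasbi and M. R. Bloch, "Active covert sensing," in *Proc. IEEE ISIT*, 2020.

[6] M. Tahmasbi and M. R. Bloch, "On covert quantum sensing and the benefits of entanglement," arXiv:2008.01264, 2020.

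[7] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[8] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, 2017.

[9] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," arXiv:1708.02501, 2017.

[10] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985.

[11] K. Back and S. Baruch, "Information in securities markets: Kyle meets Glosten and Milgrom," *Econometrica*, 2004.

[12] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, 1977.

[13] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, 1963.

[14] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," in *Proc. IEEE ISIT*, 2016.

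[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

## Appendix

### A. Proof of Lemma 2

In a null slot, $Z_{t+1}$ has law $q^0$ independently of $(\vartheta,\mathcal F_t)$. By (4) and Bayes' rule, on $\{Z_{t+1}=z\}$,
$$h_{t+1}=\mathbb E[(1-r_t)H_t\mid\mathcal G_t]+\frac{\mathbb E[H_{t+1}\mathbf 1\{X_{t+1}\ne0,\,Z_{t+1}=z\}\mid\mathcal G_t]}{q^0(z)}.$$
This gives (a).

Under the assumptions of (b), the same identity gives $|h_{t+1}-h_t|\le O(\alpha)h_t$. If $h_t$ reaches zero, it stays there. Until then, $D_t=h_{t+1}/h_t-1$ is $O(\alpha)$ and satisfies $\mathbb E[D_t\mid\mathcal G_t]\le-d_t$. Since $1+x\le e^x$,
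$$h_t\le h_{t_0}\exp\Big(-\sum_{t_0\le i<t}d_i+\sum_{t_0\le i<t}\big(D_i-\mathbb E[D_i\mid\mathcal G_i]\big)\Big).$$
Azuma's inequality bounds the last sum. ∎

### B. Proof of Lemma 3

In the first $\lceil n^{3/4}\rceil$ slots, Alice plays action $1$ independently with probability $n^{-1/2}$. Under each hypothesis, this costs relative entropy $O(n^{-1/4})$. By Lemma 1, her ML estimate $J$ is wrong with probability at most $\varepsilon_n=|\Theta|e^{-bn^{1/4}}$.

She then runs the informed scheme as though $\vartheta=J$. At time $n$, she stops and outputs $J$ if its second-stage log-likelihood ratio against every other hypothesis is at least $\gamma'\sqrt n$. Otherwise she uses the slow continuation. Markov's inequality for likelihood ratios gives
$$P_{\rm err}\le|\Theta|\big(e^{-\gamma'\sqrt n}+e^{-bn}\big).$$
When $J=\vartheta$, each of these log-likelihood ratios has compensator at least $(\gamma-o(1))\sqrt n$ and a martingale part of variance $O(\sqrt n)$. Chebyshev's inequality gives (1).

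Replacing $J$ by $\vartheta$ changes the law of $Z^n$ by at most $\varepsilon_n$ in total variation. By continuity of entropy and the full support of $q^0$, each relative entropy changes by $O(n\varepsilon_n+\varepsilon_n\log(1/\varepsilon_n))=o(1)$.

After this replacement, the two stages are independent given $\vartheta$. Apply the chain rule with the second stage first. The conditional law of the first stage is a mixture of its laws under the various hypotheses. By convexity, it contributes only $O(n^{-1/4})$. ∎

### C. Proof of Lemma 4

We have
$$\sum_\theta\rho_\theta\,\mathbb D(P_{Z^n;\theta}\|Q_n)=\Delta_n+I(\vartheta;Z^n)\le\Delta_n+\log|\Theta|.$$
By (7), $\|\sum_x\mathbb E_\theta[N_x]s_\theta^x\|=O(\sqrt n)$. Taking the inner product with an admissible $f$ gives $\mathbb E_\theta N=O(\sqrt n)$.

Write $\Lambda_t=\Lambda_t^{\theta,\theta'}$, $A_t=\sum_{i\le t}a_{X_i}$ and $C=C(\theta,\theta',f)$. For $\epsilon>0$, a change of measure gives
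$$\mathbb P_\theta\big(\tau\le n,\ \psi=\theta,\ \Lambda_n<(\gamma-\epsilon)\sqrt n\big)\le e^{(\gamma-\epsilon)\sqrt n}P_{\rm err}\to0.$$
Together with (1), this shows that $\Lambda_n\ge(\gamma-\epsilon)\sqrt n$ with $\mathbb P_\theta$-probability tending to one.

Under $\mathbb P_\theta$, each probe gives $\Lambda_t-(C+\epsilon)A_t$ a bounded increment with strictly negative mean, and null slots leave it unchanged. For small $\lambda>0$, the process $\exp(\lambda(\Lambda_t-(C+\epsilon)A_t))$ is therefore a supermartingale. Hence $\Lambda_n\le(C+\epsilon)A_n+\epsilon\sqrt n$ with probability tending to one.

Combining the two bounds gives $A_n\ge\sqrt n\,(\gamma-2\epsilon)/(C+\epsilon)$ with probability tending to one. Since $\epsilon$ is arbitrary, the lemma follows. ∎
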